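# Adversarially Missing Label Information Without Uniform Convergence: With Fresh Unlabeled Data, the Optimal Factor Is Between 3 and 3.045

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed and Taskar showed that a learner whose label information is chosen by an adversary can guarantee error $V+\epsilon$, where $V$ is a minimax value on the training set, provided that the loss converges uniformly. We study multiclass 0-1 loss when the hypothesis class is only assumed to be learnable. If the learner has fresh unlabeled examples that the labeler does not see, a randomized predictor achieves error $3.045\,V+\epsilon$, with $\epsilon$ independent of the number of labels. No such bound holds with a factor below 3, even if the distribution is realizable, its marginal is known, and the labeler narrows the truth down to four candidate labelings. For realizable distributions and two, three or four candidates, the optimal factor is exactly $2$, $8/3$ or $3$. We also determine, in the realizable case and up to constants, how many fresh examples a dimension-free factor requires.

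## 1 Introduction

In the model of Syed and Taskar [1], a labeler inspects a labeled training set and replaces its labels with a *label regularization function*, which tells the learner which labelings are plausible. The learner selects the parameter whose worst-case regularized training loss is smallest. Theorem 1 of [1] bounds the resulting error by $V+\epsilon$. Here $V$ is the minimax value plus the penalty on the true labeling, and $\epsilon$ is the rate of uniform convergence.

With two labels, uniform convergence is equivalent to learnability. With many labels it is a much stronger requirement: it can take an arbitrarily large sample for a class that is learnable from a constant number of examples [2]. For ordinary i.i.d. data the requirement can be dropped, since compression arguments give error at most the best training error plus a term that depends only on the difficulty of learning [7]. It is natural to hope that the bound of [1] can be improved in the same way.

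We show that this improvement is impossible, and we measure by how much it fails. Let $\epsilon$ depend only on the sample size and the DS dimension, the parameter that characterizes learnability [3, 4]. Allow the learner randomized predictions and fresh unlabeled examples hidden from the labeler. The best coefficient of $V$ is then as follows.

| Label information | Distribution | Optimal factor |
|---|---|---|
| Two candidate labelings | realizable | $2$ |
| Three candidate labelings | realizable | $8/3$ |
| Four candidate labelings | realizable | $3$ |
| Arbitrary | realizable or arbitrary | between $3$ and $(10+8\sqrt2)/7<3.045$ |

The first three rows follow the formula $4(1-1/t)$ for $t$ candidates, which suggests a limit of 4. The last row shows that the growth essentially stops at four candidates.

The fresh examples are necessary. For realizable distributions, dimension $d$ and $V\le\eta$, we prove that the worst-case error with $u$ fresh examples is $\Theta(\min\{1,\eta d,\sqrt{\eta d/u}\})$, provided that $d\ge6$, $u\le d/\eta$, and there are at least $d/\eta$ training examples. All of our results are information-theoretic, and our learners are not efficient.

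The closest earlier work concerns nasty classification noise [8], in which an adversary changes an $\eta$ fraction of the training labels. Blanc [9] showed that the optimal error for binary VC classes is $\eta$. He also showed that when the adversary may change the examples as well, trustworthy unlabeled data lower the optimal error from $3\eta/2$ to $\eta$. Our results show that for learnable multiclass classes, label corruption alone can force error about $3\eta$ even when the marginal is known. Blanc and Valiant [10] reduce adaptive adversaries to oblivious ones, at a cost that grows with the number of labels. Lechner, Bie and Kamath [11] separate the two kinds of adversary for distribution learning.

Several of our ingredients come from elsewhere. Labels that describe the hypothesis producing them appear in [2, 3]. Our upper bound follows the same plan as the fixed-distribution learner of [9]: penalize each explanation of the data by a test for distribution shift, and apply the minimax theorem. Our lower bound uses two four-vertex tournaments with the same vertex-deleted subtournaments, a pair familiar from the reconstruction problem [12]. Theorem 3 turns exponentially small failure probability into robustness, an idea also used in [13].

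## 2 Preliminaries

Let $\mathcal H=\{h_\theta\}$ be a class of functions from $\mathcal X$ to $\mathcal Y$. Both sets are finite, but no bound will depend on their sizes. A sample or distribution is *realizable* if some $h_\theta$ labels it without error. We write $\mathrm{dist}$ for normalized Hamming distance, and $\mathrm{dist}_I$ for the normalized distance on an index set $I$.

A training set $(\mathbf x,\mathbf y)$ is drawn from $\mathcal D^m$. Let $\Delta^m$ be the set of $m$-tuples of distributions on $\mathcal Y$, with labelings identified with its vertices. The labeler sees $(\mathbf x,\mathbf y)$ and chooses $R:\Delta^m\to[0,\infty]$ with $R(\mathbf y)<\infty$. The learner receives $\mathbf x$ and $R$. Define

$$\hat L(\theta,\mathbf q)=\frac1m\sum_{i=1}^m\big(1-q_i(h_\theta(x_i))\big),\qquad V=\min_\theta\,\sup_{\mathbf q\in\Delta^m}\big(\hat L(\theta,\mathbf q)-R(\mathbf q)\big)+R(\mathbf y).$$

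The learner can compute a minimizer $\hat\theta$. Taking $\mathbf q=\mathbf y$ shows that

$$\mathrm{dist}(h_{\hat\theta}(\mathbf x),\mathbf y)\le V.\tag{1}$$

**Assumption 1 (Fresh Examples).** The learner also receives $u$ unlabeled examples drawn i.i.d. from the marginal $\mathcal D_{\mathcal X}$, independently of $(\mathbf x,\mathbf y,R)$.

We write $\mathrm{err}$ for the probability of mislabeling a test example drawn from $\mathcal D$. This probability includes the fresh examples and the learner's coins, and is conditional on $(\mathbf x,\mathbf y,R)$.

**Definition 1 (List).** A function $R$ is a *$t$-list* if it is $0$ on the convex hull of at most $t$ labelings and $\infty$ elsewhere.

Lists are convex, and the family of all $t$-lists containing $\mathbf y$ satisfies the reciprocity assumption of [1]. For a list, $V=\min_\theta\max_{\mathbf y'}\mathrm{dist}(h_\theta(\mathbf x),\mathbf y')$, where $\mathbf y'$ ranges over the listed labelings.

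**Definition 2 (DS Dimension [3]).** A nonempty set $B\subseteq\mathcal Y^n$ is a *pseudo-cube* if, for every vector in $B$ and every coordinate, some vector in $B$ differs from it in exactly that coordinate. The *dimension* of $\mathcal H$ is the largest $n$ such that the restriction of $\mathcal H$ to some $n$ examples contains a pseudo-cube.

**Definition 3 (Achievable Factor).** A factor $c$ is *achievable* for a family of distributions and labelers if the following holds for some function $\epsilon(d,m)$ that tends to $0$ as $m\to\infty$. Every class of dimension at most $d$ has a learner, using any number of fresh examples, with $E[\mathrm{err}]\le c\,E[V]+\epsilon(d,m)$ throughout the family.

From now on $\mathcal H$ has dimension at most $d$, where $d\ge1$. We use the optimal PAC bound of Pabbaraju [5], which builds on [6].

**Fact 1.** There are a universal constant $C_1$ and a deterministic learner $\mathcal B$ for $\mathcal H$ such that, given $n$ i.i.d. examples from any realizable distribution, $\mathcal B$ has error at most $C_1(d+\ln(1/\delta))/n$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.

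The following consequence is standard [7].

**Lemma 1.** There are $k=O(d\log(2m))$ and a map $\rho$ from labeled sequences to classifiers with this property: every realizable sample of size at most $m$ is labeled correctly by $\rho(T)$, for some sequence $T$ of at most $k$ of its own examples.

*Proof.* For the empty sample take $T$ empty. Otherwise, Fact 1 gives $n_0=O(d)$ such that $\mathcal B$, trained on $n_0$ draws from any distribution on the sample, has expected error at most $1/3$. By the minimax theorem, there is a distribution on $n_0$-tuples of examples under which $\mathcal B$ labels each example correctly with probability at least $2/3$. By Hoeffding's inequality and a union bound, some $\lceil18\ln(2m)\rceil$ tuples give a correct strict majority on every example. Let $T$ be their concatenation, and let $\rho$ take the plurality vote of $\mathcal B$ over consecutive blocks of length $n_0$. ∎

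To classify a test example, our learners insert it at a uniformly random position among the fresh examples and label the whole resulting sequence, without using that position. The sequence is i.i.d. and independent of the position, so $\mathrm{err}$ is the expected fraction of the sequence that is mislabeled.

When $m-1$ fresh examples are used, let $\mathbf z\in\mathcal X^{2m}$ be $\mathbf x$ followed by this sequence. Put $S=\{1,\dots,m\}$ and $U=\{m+1,\dots,2m\}$. Define

$$\varphi(a)=\min\{1,(1-a)/a\}\ \text{ for }a\in(0,1],\qquad\varphi(0)=1.$$

This function is nonincreasing and 4-Lipschitz.

**Definition 4 (Imbalance).** For $\mathbf w\in\mathcal Y^{2m}$, let $\mathcal F_{\mathbf w}$ be the set of vectors $\big(\mathbf 1\{\rho(T)(z_i)=w_i\}\big)_{i\le2m}$, where $T$ is a sequence of at most $k$ examples from $(\mathbf z,\mathbf w)$. The *imbalance* of $\mathbf w$ is

$$\Gamma(\mathbf w)=\max_{\mathbf a\in\mathrm{conv}(\mathcal F_{\mathbf w})}\ \frac1m\sum_{i\in U}\varphi(a_i)-\frac1m\sum_{i\in S}\varphi(a_i).$$

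The learner can compute the imbalance of any proposed labeling. The next lemma shows that the true labeling has small imbalance.

**Lemma 2.** Let $(\mathbf z,\mathbf w)\sim\mathcal D^{2m}$, and put

$$\gamma=8\sqrt{2k\ln(2m+1)/m},\qquad\tau(\delta)=\gamma+\sqrt{2\ln(1/\delta)/m}.$$

Then $E[\Gamma(\mathbf w)]\le\gamma$. Moreover, each of $\Gamma(\mathbf w)$ and $E[\Gamma(\mathbf w)\mid\mathbf z_S,\mathbf w_S]$ is at most $\tau(\delta)$ with probability at least $1-\delta$.

*Proof.* Fix the $2m$ labeled examples, and swap examples $i$ and $m+i$ according to independent uniform signs $\sigma_i$. Such swaps preserve $\mathcal D^{2m}$. They also leave unchanged the set of classifiers $\rho(T)$, which has at most $(2m+1)^k$ elements. The imbalance after swapping is therefore

$$\max_{\mathbf a\in\mathrm{conv}(\mathcal F_{\mathbf w})}\frac1m\sum_{i=1}^m\sigma_i\big(\varphi(a_{m+i})-\varphi(a_i)\big).$$

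Its mean is at most a sum of two Rademacher averages. Each is at most $4\sqrt{2k\ln(2m+1)/m}$, by the contraction lemma, invariance under convex hulls, and Massart's lemma [14, Chapter 26].

Changing one sign changes the imbalance by at most $2/m$. The bounded differences inequality gives $E[e^{\lambda\Gamma}]\le e^{\lambda\gamma+\lambda^2/(2m)}$ for $\lambda\ge0$. By Jensen's inequality the conditional expectation obeys the same bound. Markov's inequality now gives both tail estimates. ∎

## 3 Upper and Lower Bounds

Let $c^*=(10+8\sqrt2)/7<3.045$. Our upper bound has the form of Theorem 1 of [1], with each hypothesis replaced by a randomized predictor.

**Theorem 1.** Suppose Assumption 1 holds with $u\ge m-1$. For each $\theta$ there is a randomized predictor $g_\theta$, constructed from $\theta$, $\mathbf x$ and the fresh examples, with the following property. For every distribution $\mathcal D$, with probability at least $1-\delta$ over $(\mathbf x,\mathbf y)\sim\mathcal D^m$, all $\theta$ and $R$ satisfy

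$$\mathrm{err}(g_\theta)\le c^*\Big(\sup_{\mathbf q\in\Delta^m}\big(\hat L(\theta,\mathbf q)-R(\mathbf q)\big)+R(\mathbf y)\Big)+O\left(\sqrt{\frac{d\log^2(2m)+\log(1/\delta)}m}\right).$$

Also, $E[\mathrm{err}(g_{\hat\theta})]\le c^*E[V]+c^*\gamma/2$ for every labeler.

We prove Theorem 1 in Section 4. A shorter argument handles lists. It shows how the imbalance is used, and its factor is optimal for up to four candidates.

**Theorem 1′ (Warm-up).** Suppose Assumption 1 holds with $u\ge m-1$. There is a learner such that, whenever $\mathcal D$ is realizable and the labeler always returns a $t$-list,

$$E[\mathrm{err}]\le4\Big(1-\frac1t\Big)E[V]+2\tau(1/m)+\frac1m.$$

*Proof.* Write $\tau=\tau(1/m)$. The learner keeps each listed labeling that has an extension to $\mathbf z$ of imbalance at most $\tau$, and fixes one such extension. It labels $U$ according to a uniformly random kept extension, or arbitrarily if there is none.

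Let $\mathbf w$ be the true labeling of $\mathbf z$. By Lemma 2, we have $\Gamma(\mathbf w)\le\tau$ except with probability $1/m$. Assume this holds, so that $\mathbf y$ is kept.

Let $\mathbf w'$ be any kept extension. The examples in $S$ on which $\mathbf w$ and $\mathbf w'$ agree form a realizable sample. Let $f=\rho(T)$ be the classifier given by Lemma 1 for this sample. Since $T$ consists of examples common to both labelings, Definition 4 applies to $f$ for both. Thus

$$\begin{aligned}\mathrm{dist}_U(\mathbf w,\mathbf w')&\le\mathrm{dist}_U(f(\mathbf z),\mathbf w)+\mathrm{dist}_U(f(\mathbf z),\mathbf w')\\&\le\mathrm{dist}_S(f(\mathbf z),\mathbf w)+\mathrm{dist}_S(f(\mathbf z),\mathbf w')+2\tau\\&\le2\,\mathrm{dist}_S(\mathbf w,\mathbf w')+2\tau.\end{aligned}$$

Any two listed labelings are within distance $2V$, and the learner chooses the extension of $\mathbf y$ with probability at least $1/t$. Averaging proves the theorem. ∎

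We now turn to lower bounds. The next lemma controls the dimension of both of our constructions.

**Lemma 3.** Suppose every hypothesis takes at most $K$ values. Suppose also that $h(x)=h'(x)$ whenever $h(x)$ and $h'(x)$ both belong to $\mathrm{range}(h)\cap\mathrm{range}(h')$. Then the dimension is at most $2K$.

*Proof.* Let $B$ be a pseudo-cube in a restriction of the class to $n$ examples. Call coordinate $i$ *unique* for a vector if its $i$th entry occurs nowhere else in that vector. Each vector has at most $K$ unique coordinates.

Suppose two vectors differ exactly at $i$, and $i$ is unique for neither. Then both of their $i$th entries occur at coordinates where the vectors agree, contradicting the assumption.

Now group $B$ by the entries outside coordinate $i$. Every group has at least two members, and $i$ is unique for all but at most one of them. So $i$ is unique for at least half of $B$. Summing over $i$ gives $n|B|/2\le K|B|$. ∎

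Adding an example on which all hypotheses agree does not change the dimension. We call such an example a *dummy*.

**Theorem 2.** Let $t\in\{2,3,4\}$, $\eta\in(0,1/4]$ and $m\ge2$. There are a class of dimension at most 10, with $2^{O(m^3)}$ labels, and a marginal $\mathcal D_{\mathcal X}$ such that the following holds. For every learner, even one that knows $\mathcal D_{\mathcal X}$, there are a target in the class and a labeler that always returns a $t$-list with $V\le\eta$, for which

$$E[\mathrm{err}]\ge4\Big(1-\frac1t\Big)\eta-4\sqrt{\frac{\ln m}m}.$$

For instance, take $t=4$ and $\eta=1/4$. A single hypothesis agrees with every candidate on three quarters of the training set, yet no learner can guarantee test accuracy noticeably above one quarter.

*Proof.* Put $\eta_0=\eta-\sqrt{(\ln m)/m}$. The claim is trivial unless $\eta_0>0$, so assume this. It implies $m>60$. Let $N=m^3$. The example space is $[N]$ together with a dummy. The marginal spreads mass $4\eta_0$ uniformly over $[N]$ and puts the rest on the dummy.

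*The class.* There are four players $1,2,3,4$. A *table* $s_a$ for player $a$ contains a bit $s_a(x,b)$ for every $x\in[N]$ and every player $b\ne a$. For $a<b$, we say that $a$ *beats* $b$ at $x$ if $s_a(x,b)=s_b(x,a)$, and otherwise that $b$ beats $a$.

A parameter $\theta=(I,(s_a)_{a\in I})$ consists of a set $I$ of three or four players and a table for each. Define

$$h_\theta(x)=\begin{cases}(a,s_a)&\text{if $a\in I$ beats every other member of $I$ at $x$,}\\ \theta&\text{if there is no such player.}\end{cases}$$

There are $2^{O(N)}$ labels, and each hypothesis takes at most five values on $[N]$.

Suppose $h_\theta(x)$ and $h_{\theta'}(x)$ lie in both ranges. If either is a parameter, then $\theta=\theta'$. Otherwise they are $(a,s_a)$ and $(b,s_b)$, and both tables belong to both parameters. If $a\ne b$, then each of the two players beats the other, which is impossible. So $a=b$ and the labels are equal. By Lemma 3 the dimension is at most 10.

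*Two distributions on tournaments.* Let $P$ be uniform on the eight tournaments in which one player, the *apex*, beats the other three, and those three form a cycle. Let $Q$ be obtained by reversing every edge, so that the apex loses to everyone.

Fix a player $j$ and delete it from a tournament in the support of $P$. The two tournaments with apex $j$ give the two cycles on the remaining players. The other six give the six transitive orders. So the result is uniform on all eight tournaments on the remaining players. By reversal, the same is true for $Q$.

*The experiment.* Draw $\mathbf x\sim\mathcal D_{\mathcal X}^m$. Independently for each $x\in[N]$, draw a tournament from $P$ if $x$ occurs in $\mathbf x$, and from $Q$ otherwise. Choose the twelve table bits at $x$ uniformly among the assignments that produce this tournament.

Let $\theta_0$ consist of all four tables, and let $\theta_j$ consist of all but $s_j$. Draw $J$ uniformly from $[t]$, independently of everything else. The target is $h_{\theta_J}$, and the list is $h_{\theta_1}(\mathbf x),\dots,h_{\theta_t}(\mathbf x)$.

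We must check that the target can be fixed before the training set is drawn. At each $x\in[N]$, the parameter $\theta_j$ contains nine bits. Six are a uniformly random encoding of the tournament with $j$ deleted, and that tournament is uniform under both $P$ and $Q$. The other three are the bits $s_a(x,j)$, which are uniform and independent of the first six because their partners $s_j(x,a)$ are omitted. Hence, given $\mathbf x$, all bits of $\theta_j$ are independent and uniform.

It follows that $(J,\theta_J)$ is independent of $\mathbf x$. The experiment can therefore be run in the required order: draw the target, draw the training set, and let the labeler draw $s_J$ from its conditional distribution.

*Test error.* Consider $x\in[N]$ outside the training set, and let $v$ be the apex of its tournament. Deleting $v$ leaves a cycle, so $h_{\theta_v}(x)=\theta_v$. Deleting $j\ne v$ leaves a winner, namely the player whom $j$ beats in the cycle. These three winners are distinct. Thus $h_{\theta_1}(x),\dots,h_{\theta_4}(x)$ are all different.

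Since $J$ is independent of $\mathbf x$ and the four tables, it is independent of the learner's prediction at $x$. Therefore

$$E[\mathrm{err}]\ge\Big(1-\frac1t\Big)\cdot4\eta_0\Big(1-\frac mN\Big).\tag{2}$$

*The minimax value.* At a training example in $[N]$ with apex $v$, the hypothesis $h_{\theta_0}$ outputs $(v,s_v)$. So does $h_{\theta_j}$ for every $j\ne v$.

We may generate the training tournaments by drawing one for each of the $m$ positions and using each example's first occurrence. If no example of $[N]$ repeats, then $m\cdot\mathrm{dist}(h_{\theta_0}(\mathbf x),h_{\theta_j}(\mathbf x))$ equals the number of non-dummy positions with apex $j$. That number has distribution $\mathrm{Binomial}(m,\eta_0)$, so it exceeds $\eta m$ with probability at most $m^{-2}$ by Hoeffding's inequality. A repetition has probability at most $1/(2m)$.

Hence all listed labelings are within distance $\eta$ of $h_{\theta_0}(\mathbf x)$, except with probability at most $4/m^2+1/(2m)$. On the exceptional event, let the labeler list only the true labeling. Now $V\le\eta$ always, and Eq. (2) gives

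$$E[\mathrm{err}]\ge4\Big(1-\frac1t\Big)\eta-3\sqrt{\frac{\ln m}m}-\frac5{m^2}-\frac1{2m}.$$

For $m>60$ this implies the stated bound. Averaging fixes a target and the labeler's coins. ∎

**Corollary 1.** For realizable distributions and $t$-lists with $t\in\{2,3,4\}$, the least achievable factor is $4(1-1/t)$. For arbitrary labelers, the infimum of the achievable factors lies in $[3,c^*]$, with or without realizability.

*Proof.* Combine Theorems 1 and 1′ with Theorem 2, taking $\eta=1/4$ and $m\to\infty$. ∎

The training set already contains $m$ examples whose labels may be missing. The next theorem shows that these cannot replace the fresh examples, however large $m$ is.

**Theorem 3.** Let $d\ge6$, $\eta\in(0,1]$, $m\ge d/\eta$ and $0\le u\le d/\eta$. Consider learners that know $\eta$ and have $u$ fresh examples, realizable distributions, and labelers that always satisfy $V\le\eta$. The minimax expected error, in the worst case over classes of dimension at most $d$, is

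$$\Theta\Big(\min\big\{1,\ \eta d,\ \sqrt{\eta d/u}\big\}\Big).$$

The implied constants are universal, and the last term is omitted when $u=0$.

In particular, for large $d$ and small $\eta$, error $O(\eta)$ takes $\Theta(d/\eta)$ fresh examples.

*Proof of the upper bound.* The claimed rate is at least $\eta$, so we may assume $\eta\le1/8$. Let $\tilde{\mathbf y}=h_{\hat\theta}(\mathbf x)$. By Eq. (1), the set $G^*$ of positions where $\tilde{\mathbf y}$ is correct has size at least $(1-\eta)m$. In this proof $U$ indexes the $u$ fresh examples and the test example, and $\mathbf w^*$ is their true labeling.

Fix an integer $1\le n\le m/2$ and put $\lambda=\min\{u+1,n/(4C_1)\}$. Let $T$ be a uniformly random sequence of $n$ distinct training positions. Let $f_T$ be the labeling of $U$ produced by $\mathcal B$ from $(\mathbf x_T,\tilde{\mathbf y}_T)$. For $G\subseteq[m]$ with $|G|\ge(1-\eta)m$ and $\mathbf w\in\mathcal Y^U$, define

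$$\Psi(G,\mathbf w)=E_T\Big[\mathbf 1\{T\subseteq G\}\big(e^{\lambda\,\mathrm{dist}(f_T,\mathbf w)}-1\big)\Big].$$

The learner finds a minimizer $(\hat G,\hat{\mathbf w})$ and labels $U$ by $\hat{\mathbf w}$.

Let $Z$ be the error under $\mathcal D$ of $\mathcal B$ trained on $(\mathbf x_T,\mathbf y_T)$, which is an i.i.d. sample. Fact 1 gives $E[e^{nZ/(2C_1)}]\le2e^{d/2}\le e^{2d}$. Put $a=8C_1\lambda d/n$. Then

$$1+E[\Psi(G^*,\mathbf w^*)]\le E\Big[\big(1+Z(e^{\lambda/(u+1)}-1)\big)^{u+1}\Big]\le E[e^{2\lambda Z}]\le e^a.$$

The first inequality holds because $\tilde{\mathbf y}_T=\mathbf y_T$ when $T\subseteq G^*$, the second because $\lambda\le u+1$, and the third by Jensen's inequality.

The triangle inequality and convexity give

$$e^{\lambda\,\mathrm{dist}(\hat{\mathbf w},\mathbf w^*)/2}-1\le\tfrac12\big(e^{\lambda\,\mathrm{dist}(f_T,\hat{\mathbf w})}-1\big)+\tfrac12\big(e^{\lambda\,\mathrm{dist}(f_T,\mathbf w^*)}-1\big).$$

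Multiply by $\mathbf 1\{T\subseteq\hat G\cap G^*\}$ and average over $T$. This event has probability at least $(1-4\eta)^n\ge e^{-8\eta n}$. By the choice of $(\hat G,\hat{\mathbf w})$, the left side of the display is therefore at most $e^{8\eta n}\Psi(G^*,\mathbf w^*)$. Jensen's inequality now yields

$$E[\mathrm{err}]\le\frac2\lambda\ln\big(1+e^{8\eta n}(e^a-1)\big)\le\frac2\lambda\min\{e^{8\eta n}a,\ a+8\eta n\},$$

where the first term in the minimum comes from Bernoulli's inequality.

With $n=\lfloor1/(2\eta)\rfloor$, the first term gives $O(\eta d)$. The second gives $O(d/n+\eta n/(u+1)+\eta)$. For $u\ge1$, the choice $n=\lfloor\frac12\sqrt{du/\eta}\rfloor$ makes this $O(\sqrt{\eta d/u})$. Both choices of $n$ lie in $[1,m/2]$.

*Proof of the lower bound.* Set

$$r=\min\big\{\lfloor d/6\rfloor,\ \max\{1,\lceil\sqrt{\eta du}\,\rceil\}\big\},\qquad\ell=\Big\lfloor\frac d{3r}\Big\rfloor\ge2,\qquad\mu=\min\Big\{1,\frac r{2u},\frac{\ell\eta}{32}\Big\}.$$

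Since $\eta du\le d^2$, we have $r=\Theta(\max\{1,\sqrt{\eta du}\})$. Thus $\mu$ is at least a constant times the claimed rate, and it suffices to force error $\mu/32$.

The examples are a dummy and the triples $(b,c,\mathbf v)\in[r]\times[2m]\times\{0,1\}^\ell$. We call $b$ the block and $c$ the column. A parameter consists of one binary $\ell\times2m$ matrix $A^b$ for each block. If $\mathbf v$ differs from column $c$ of $A^b$ exactly in row $i$, the label is $(b,i,\text{row $i$ of }A^b)$. If there is no such $i$, the label is $(b,A^b)$.

We check the condition of Lemma 3. Two hypotheses that share a matrix label agree on that block. Two that share the row labels for $i\ne j$ in a block cannot output them, respectively, at the same example, because $v_i$ would have to both differ from and equal the shared entry in row $i$. So the dimension is at most $2r(\ell+1)\le d$.

Draw the target matrices uniformly at random. An example is the dummy with probability $1-\mu$. Otherwise, draw indices $(b,c,i)$ uniformly, and let $\mathbf v$ be column $c$ of $A^b$ with bit $i$ flipped.

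In each block, the labeler picks a uniformly random row $J_b$ and complements it on all columns that do not occur among that block's training examples. Call the resulting parameter $\tilde A$, and let $\tilde{\mathbf y}=h_{\tilde A}(\mathbf x)$. The labeler sets $R(\mathbf q)=0$ if $\hat L(\tilde A,\mathbf q)\le\eta$, and $R(\mathbf q)=\infty$ otherwise.

Only training examples with $i=J_b$ change label. By Markov's inequality, $\mathrm{dist}(\tilde{\mathbf y},\mathbf y)>\eta$ with probability at most $\mu/(\ell\eta)\le1/32$. In that case the labeler uses the target in place of $\tilde A$. Thus $V\le\eta$ always.

Ignore this last modification for the moment. Given the training indices and the rows $J_b$, the map $A\mapsto\tilde A$ is a bijection. So the rows $J_b$ remain independent and uniform given $\tilde A$ and the training indices, which together determine $(\mathbf x,R)$.

Consider a non-dummy test example with indices $(b,c,i)$. With probability at least $1/8$, three events occur: its column is unseen, $i\ne J_b$, and no fresh example falls in block $b$. Its vector is then column $c$ of $\tilde A^b$ with bits $i$ and $J_b$ flipped. Exchanging $i$ and $J_b$ while holding $\tilde A$ fixed preserves probabilities and the learner's entire input, but changes the true label. So the learner errs with probability at least $1/2$ on this event.

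Accounting for the modification, the expected error is at least $\mu(1/16-1/32)=\mu/32$. Averaging fixes a target. ∎

## 4 Analysis of Algorithm 1

The predictor in Theorem 1 solves a second minimax problem, over labelings of both the training examples and the fresh ones. A labeling is penalized for its distance from a reference labeling and for its imbalance.

> **Algorithm 1.** Extending a reference labeling
>
> 1. **Given:** training examples $\mathbf x$, a reference labeling $\tilde{\mathbf y}\in\mathcal Y^m$, $m-1$ fresh examples and a test example. Form $\mathbf z$ as in Section 2.
> 2. Let $W$ be the set of $\mathbf w\in\mathcal Y^{2m}$ for which $\{(z_i,w_i):i\in S,\ w_i=\tilde y_i\}$ is realizable.
> 3. Find label distributions $(p_i)_{i\in U}$ minimizing
> $$\max_{\mathbf w\in W}\Big[\frac1m\sum_{i\in U}\big(1-p_i(w_i)\big)-c^*\,\mathrm{dist}(\tilde{\mathbf y},\mathbf w_S)-\frac{c^*}2\,\Gamma(\mathbf w)\Big].$$
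> 4. **Return:** a label drawn from $p_i$, where $i$ is the position of the test example.

We will show that the value in step 3 is never positive. The warm-up used only distances between pairs of labelings. The improvement comes from also recording which member of each pair is matched by the classifier that compresses their agreement. This defines a directed graph, for which we need the following inequality.

**Lemma 4.** Let $\nu$ be a distribution on the vertices of a finite directed graph, with loops allowed. Suppose the vertices are colored so that no two of different colors point to each other. Let $a(v)$ be the mass of the out-neighbors of $v$, and let $p$ be the largest mass of a color. Then

$$E_{v\sim\nu}[\varphi(a(v))]\ge\kappa(1-p),\qquad\text{where }\kappa=4\sqrt2-5=2/c^*.$$

*Proof.* Let $G=\{v:a(v)>1/2\}$ and $g=\nu(G)$. If $g=0$, the left side is 1, so assume $g>0$. Let $\pi_1,\pi_2,\dots$ be the masses of the colors within $G$, and put

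$$b=g-\max_j\pi_j,\qquad\sigma=\frac{g^2-\sum_j\pi_j^2}{2g}.$$

Draw $v,v'$ independently from $\nu$. With probability $2g\sigma$, both lie in $G$ and have different colors, and then at least one fails to point to the other. By symmetry, $\Pr[v\in G,\ v\not\to v']\ge g\sigma$. So the average of $1-a(v)$ over $G$ is at least $\sigma$. The function $s/(1-s)$ is convex and increasing, so Jensen's inequality gives

$$E[\varphi(a(v))]\ge1-g+\frac{g\sigma}{1-\sigma}.$$

Since $1-p\le1-g+b$, it suffices to prove

$$(1-\kappa)(1-g)+\frac{g\sigma}{1-\sigma}-\kappa b\ge0.\tag{3}$$

*Case 1: $b\ge g/2$.* From $\sum_j\pi_j^2\le g(g-b)$ we get $\sigma\ge b/2$. The left side of Eq. (3) is therefore at least

$$F(g,b)=(1-\kappa)(1-g)+\frac{gb}{2-b}-\kappa b.$$

This is affine in $g$, and $b\le g\le2b$, so it suffices to check the two endpoints. Writing $\xi=2-b>0$, we have

$$F(b,b)=2\xi+\frac4\xi-4\sqrt2,\qquad F(2b,b)=(2\sqrt2-1)^2\,\xi+\frac8\xi-(16-4\sqrt2).$$

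Both are nonnegative by the inequality of arithmetic and geometric means.

*Case 2: $b<g/2$.* Put $r=b/g$. From $\sum_j\pi_j^2\le(g-b)^2+b^2$ we get $\sigma\ge b(1-r)$. Hence

$$\frac{g\sigma}{1-\sigma}\ge\frac{gb}{(1-r)^{-1}-gr}\ge\frac{gb}{2-g/2},$$

because $(1-r)^{-1}-gr$ is positive and nondecreasing in $r\in[0,1/2]$. The resulting lower bound on the left side of Eq. (3) is affine in $b$. It is nonnegative at $b=0$, and at $b=g/2$ it equals $F(g,g/2)\ge0$. ∎

**Lemma 5.** For all $\mathbf z$ and $\tilde{\mathbf y}$, the optimal value in step 3 of Algorithm 1 is at most $0$.

*Proof.* The set $W$ is finite and nonempty, and the bracketed expression is affine in $(p_i)$. By the minimax theorem, it suffices to fix a distribution $\nu$ on $W$ and find predictions that make its expectation nonpositive.

For each unordered pair $\mathbf w,\mathbf w'\in W$, possibly equal, the sample

$$\{(z_i,w_i):i\in S,\ w_i=w'_i=\tilde y_i\}$$

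is realizable. Let $f_{\mathbf w\mathbf w'}=f_{\mathbf w'\mathbf w}$ be the classifier given by Lemma 1 for this sample. Define

$$a_i(\mathbf w)=\Pr_{\mathbf w'\sim\nu}\big[f_{\mathbf w\mathbf w'}(z_i)=w_i\big].$$

Each $f_{\mathbf w\mathbf w'}$ is built from at most $k$ examples of $(\mathbf z,\mathbf w)$. Thus $\mathbf a(\mathbf w)\in\mathrm{conv}(\mathcal F_{\mathbf w})$, and

$$\frac1m\sum_{i\in U}\varphi(a_i(\mathbf w))\le\frac1m\sum_{i\in S}\varphi(a_i(\mathbf w))+\Gamma(\mathbf w).\tag{4}$$

For $i\in S$, put $\alpha_i=\Pr_\nu[w_i=\tilde y_i]$. If $w_i=\tilde y_i$, then $a_i(\mathbf w)\ge\alpha_i$. Therefore

$$E_\nu[\varphi(a_i(\mathbf w))]\le\alpha_i\varphi(\alpha_i)+1-\alpha_i\le2(1-\alpha_i).\tag{5}$$

For $i\in U$, let $p_i$ be concentrated on a most likely value of $w_i$ under $\nu$. Give each $\mathbf w$ the color $w_i$, and draw an edge $\mathbf w\to\mathbf w'$ when $f_{\mathbf w\mathbf w'}(z_i)=w_i$. Two vertices that point to each other have the same color, so Lemma 4 gives

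$$E_\nu[1-p_i(w_i)]\le\frac{c^*}2E_\nu[\varphi(a_i(\mathbf w))].\tag{6}$$

Averaging Eq. (6) over $U$ and applying Eqs. (4) and (5), we obtain

$$E_\nu\Big[\frac1m\sum_{i\in U}(1-p_i(w_i))\Big]\le c^*E_\nu[\mathrm{dist}(\tilde{\mathbf y},\mathbf w_S)]+\frac{c^*}2E_\nu[\Gamma(\mathbf w)].\qquad∎$$

*Proof of Theorem 1.* Let $g_\theta$ be Algorithm 1 with $\tilde{\mathbf y}=h_\theta(\mathbf x)$. Then $W=\mathcal Y^{2m}$, so Lemma 5 applies to the true labeling $\mathbf w$ of $\mathbf z$. Taking expectations given the training set yields

$$\mathrm{err}\le c^*\,\mathrm{dist}(\tilde{\mathbf y},\mathbf y)+\frac{c^*}2E[\Gamma(\mathbf w)\mid\mathbf x,\mathbf y].\tag{7}$$

The conditional expectation depends on neither $\theta$ nor $R$. By Lemma 2, it has mean at most $\gamma$ and is at most $\tau(\delta)$ with probability at least $1-\delta$. Finally, every $R$ satisfies

$$\mathrm{dist}(h_\theta(\mathbf x),\mathbf y)\le\sup_{\mathbf q}\big(\hat L(\theta,\mathbf q)-R(\mathbf q)\big)+R(\mathbf y).\qquad∎$$

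The same proofs apply to nasty classification noise.

**Corollary 2.** Suppose $\mathcal D$ is realizable, and an adversary who sees the training set changes at most $\eta m$ labels. With $m-1$ fresh examples, Algorithm 1 has expected error at most $c^*\eta+O(\sqrt{d\log^2(2m)/m})$. For $\eta\in(0,1/4]$ and $m\ge2$, there is a class of dimension at most 10 on which no learner can guarantee expected error below $3\eta-4\sqrt{(\ln m)/m}$, even if it knows the marginal.

*Proof.* For the upper bound, use the corrupted labels as $\tilde{\mathbf y}$. The true labeling belongs to $W$ by realizability, so Eq. (7) still holds. For the lower bound, follow the proof of Theorem 2 with $t=4$. The adversary reports $h_{\theta_0}(\mathbf x)$ in place of the list, and reports the true labels on the exceptional event. ∎

## 5 Conclusion

The coefficient 1 in the bound of Syed and Taskar cannot be kept when uniform convergence is weakened to learnability, even if the marginal is known. Fresh unlabeled examples limit the loss to a universal factor, and without them the worst-case factor grows with the dimension.

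We have not closed the gap between 3 and 3.045 for lists of five or more labelings or for general regularizers. Our lower bound also lets the number of labels grow rapidly with $m$. Some such growth is unavoidable, since uniform convergence holds once $m$ is large compared with $d\log|\mathcal Y|$ [2].

## References

[1] U. Syed and B. Taskar. Semi-supervised learning with adversarially missing label information. *NIPS*, 2010.

[2] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

[3] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[4] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

[5] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[6] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

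[7] O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NIPS*, 2016.

[8] N. Bshouty, N. Eiron and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.

[9] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[10] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[11] T. Lechner, A. Bie and G. Kamath. On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137, 2025.

[12] F. Harary and E. Palmer. On the problem of reconstructing a tournament from subtournaments. *Monatshefte für Mathematik*, 1967.

[13] K. Georgiev and S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[14] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
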